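# The Price of a Pilot: Sharp Variance-Ratio Bounds for Policy Evaluation in Linear Heteroscedastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much an unknown noise covariance costs when data for policy evaluation are collected in a few stages. The SPEED algorithm of Mukherjee et al. (2024) runs one pilot and then commits to a design. Its analysis assumes a budget $n$ of order at least $\kappa^2$, where $\kappa$ is the ratio of the largest to the smallest reward variance.

We determine the necessary dependence on $\kappa$ in every fixed dimension $d$. To come within a small fixed percentage of the known-variance oracle, two-stage algorithms need and can make do with a budget of order $\kappa^{(d-2)/2}$ for $d\le5$, $\kappa^2/\log\kappa$ for $d=6$, and $\kappa^2$ for $d\ge7$. For $d\ge7$ and larger budgets, their minimax regret is $\Theta((\kappa^2/n)^{1/3})$ times the oracle loss. In particular, they cannot attain regret $\widetilde O(n^{-3/2})$ uniformly. One-stage algorithms have a similar transition at $d=4$. Finally, a Cantor-type action set shows that the optimal budget for $B$ stages is $\Theta(\kappa^{2/(B-1)})$ for every $B\ge2$ once $d\ge17$.

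## 1 INTRODUCTION

A new policy is usually tested on a limited number of users before it is deployed. Such a test can seldom be redesigned after every observation. A common compromise is to run a pilot, learn which actions are noisy, and allocate the remaining budget accordingly.

Mukherjee et al. (2024) formalized this problem for linear bandits. Action $a$ has a feature $x(a)\in\mathbb R^d$, mean reward $x(a)^\top\theta_*$ and variance $x(a)^\top\Sigma_*x(a)$. Regret is the excess mean squared error (MSE) over an oracle that knows $\Sigma_*$. Their algorithm SPEED spends $\sqrt n$ of its $n$ samples on a pilot. They state a regret bound of $\widetilde O(d^3\kappa n^{-3/2})$, up to an instance-dependent factor, for $n\gtrsim d^4\kappa^2$.

The same $\kappa^2$ appears in the burn-in cost of Weltz et al. (2023), who study identification problems in this model and ask for lower bounds that account for unknown variances. In contrast, with two unrelated arms a $\sqrt n$ pilot is asymptotically efficient uniformly in the variance ratio (Zhao, 2023). None of these works shows that any dependence on $\kappa$ is necessary. We therefore ask:

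> **How large must the budget be, as a function of the variance ratio, before an algorithm with few stages can compete with the oracle?**

We make the following contributions.

**1.** We find the exact order in $\kappa$ for one and two stages in every dimension. The lower bounds hold for every estimator, and the upper bounds hold for every finite action set.

| Dimension $d$ | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|
| One stage: MSE divided by oracle MSE | $1$ | $\kappa^{1/2}$ | $\kappa/\log\kappa$ | $\kappa$ | $\kappa$ | $\kappa$ |
| Two stages: budget to be within 1% of the oracle | $1$ | $\kappa^{1/2}$ | $\kappa$ | $\kappa^{3/2}$ | $\kappa^2/\log\kappa$ | $\kappa^2$ |

**2.** For every $d\ge3$, the optimal two-stage regret has order $n^{-4/3}$ in $n$. A pilot of length $\sqrt n$ forces regret $\Omega(n^{-5/4})$.

**3.** For $d\ge17$ and every fixed $B\ge2$, the best ratio of MSE to oracle MSE with $B$ stages is $\Theta(1+\kappa/n^{(B-1)/2})$ once $n$ exceeds a constant.

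Further related work and the sources of our techniques are given in Appendix A.1.

## 2 PRELIMINARIES

The action set $\mathcal A$ is finite, and its features span $\mathbb R^d$. Pulling $a$ returns an independent reward with law $N(x(a)^\top\theta_*,\sigma^2(a))$, where $\sigma^2(a)=x(a)^\top\Sigma_*x(a)$. Both $\theta_*\in\mathbb R^d$ and $\Sigma_*\succ0$ are unknown. Lower bounds for Gaussian noise also apply to the larger sub-Gaussian class.

**Assumption 1.** Every action satisfies $1\le\sigma^2(a)\le\kappa$.

Our $\kappa$ is the variance ratio, as in Weltz et al. (2023). It is not the sub-Gaussian parameter of Mukherjee et al. (2024). Throughout, $d\ge2$, $\kappa\ge9d$ and $D=d(d+1)/2$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line.

The target policy $\pi$ has value $v(\pi)=w^\top\theta_*$, where $w=\sum_a\pi(a)x(a)\neq0$. The oracle loss is
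$$\mathcal L_n^*=\frac1n\inf_{b\in\triangle(\mathcal A)}w^\top\Big(\sum_a \frac{b(a)x(a)x(a)^\top}{\sigma^2(a)}\Big)^{-1}w .$$
For a positive function $s$ on $\mathcal A$, define
$$\rho(s)=\min\Big\{\sum_a|\alpha_a|s(a):\sum_a\alpha_ax(a)=w\Big\}=\max\big\{z^\top w:|z^\top x(a)|\le s(a)\ \ \forall a\big\}.\tag{1}$$
The two expressions agree by linear programming duality, and some minimizer has at most $d$ nonzero entries. The theorem of Elfving (1952) states that $\mathcal L_n^*=\rho(\sigma)^2/n$.

A *$B$-stage algorithm* chooses a list of pulls at the start of each stage, using earlier rewards and private randomness. Stage lengths may depend on the data. After at most $n$ pulls it outputs an arbitrary estimate $Y_n$. The *minimax relative regret* is
$$\mathcal R_B(n)=\sup_{\mathcal A,x,\pi}\ \inf_{B\text{-stage algorithms}}\ \sup_{\theta_*,\Sigma_*}\ \frac{\mathbb E(Y_n-v(\pi))^2-\mathcal L_n^*}{\mathcal L_n^*}.$$
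The numerator is the regret of Mukherjee et al. (2024), and SPEED is a two-stage algorithm.

## 3 PILOT DESIGN FOR POLICY EVALUATION

In this section, we explain where the critical dimensions come from. We then construct a design that serves all admissible $\Sigma_*$ at once.

**Motivating Example:** Write $x=(x_1,x_2,x_3)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. For each $g$ in an integer grid of side about $\sqrt\kappa$, take the pair of actions $(1,1,g)$ and $(1,-1,-g)$. Every pair averages to $w=e_1$. Let
$$x^\top\Sigma_*x=x_1^2+\beta x_2^2+|x_3-x_2h|^2,\tag{2}$$
where $h$ is a hidden grid point and $\beta\approx1$. Pair $g$ has variance $1+\beta+|g-h|^2$, so the oracle uses pair $h$.

A pull at $g$ carries Fisher information of order $(1+|g-h|^2)^{-1}$ about $v(\pi)$ and $(1+|g-h|^2)^{-2}$ about $\beta$. The average of $(1+|g-h|^2)^{-q}$ over $h$ has order $1/K_q$, where
$$K_q=\begin{cases}\kappa^{(d-2)/2},&d<2q+2,\\ \kappa^q/\log\kappa,&d=2q+2,\\ \kappa^q,&d>2q+2.\end{cases}$$
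The two rows of our table are $K_1$ and $K_2$.

The next proposition is the reason that no action set is harder. Call $\nu\in\triangle(\mathcal A)$ a *$(q,K)$-design for $s$* if every homogeneous polynomial $f$ of degree $q$ satisfies
$$\max_a\frac{f(x(a))^2}{s(a)^{2q}}\le K\sum_a\nu(a)\frac{f(x(a))^2}{s(a)^{2q}}.\tag{3}$$

**Proposition 1 (Universal designs).**

*(a) There is a design with at most $C$ support points, depending only on the features, that is a $(2,D\bar\kappa^2)$-design for every positive function $\sigma$. Here $\bar\kappa=\max_a\sigma^2(a)/\min_a\sigma^2(a)$.*

*(b) Let $q\in\{1,2\}$ and $\epsilon\in(0,1]$, and suppose that no feature is parallel to $w$. There is a design $\nu$ with at most $CK_q/\epsilon$ support points and the following property. For every $\Sigma_*$ satisfying Assumption 1, there is $s\ge\sigma$ such that $\rho(s)=(1+\epsilon)\rho(\sigma)$ and $\nu$ is a $(q,CK_q/\epsilon)$-design for $s$.*

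**Proof (Overview).** Part (a) is the classical G-optimal design bound. For (b), covering all feature directions would cost $\kappa^{(d-1)/2}$, which is one dimension too many. We inflate the standard deviations until $\rho$ grows by the factor $1+\epsilon$. The dual solution in (1) then shows that the action set is thin in the direction of $w$, which saves that dimension. A multiscale form of the Kiefer–Wolfowitz bound supplies the logarithmic gain at $d=2q+2$. The proof is in Appendix A.3. ∎

## 4 RAPID AND REGRET ANALYSIS

### 4.1 Details of Algorithm RAPID

RAPID (**R**elative-**A**ccuracy **PI**lot **D**esign) fits the variance model by minimizing relative errors, so it needs no preliminary weights. A *block* consists of 41 pulls of one action. We regard $\phi(a)=x(a)x(a)^\top$ as a vector in $\mathcal V=\operatorname{span}\{\phi(a):a\in\mathcal A\}$, which has dimension at most $D$.

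**Algorithm 1 (RAPID).**

*Pilot$(\nu,m,\epsilon)$:*

1. Run $\lceil m\nu(a)\rceil$ blocks of each action $a$. Let $a_i$ be the action of block $i$ and $S_i$ its unbiased sample variance.
2. Compute $G=\sum_i\phi(a_i)\phi(a_i)^\top/S_i^2$ and $\widehat\Sigma=\frac{10}{9}G^{-1}\sum_i\phi(a_i)/S_i$.
3. Return $U(a)=\max\{\langle\widehat\Sigma,\phi(a)\rangle,\ \|\phi(a)\|_{G^{-1}}/\epsilon\}$.

*Commit$(U,n')$:*

4. Find a minimizer $\alpha$ in (1) for $s=\sqrt U$ with at most $d$ nonzero entries.
5. Pull each action $T_a=\lceil n'|\alpha_a|\sqrt{U(a)}/\rho(\sqrt U)\rceil$ times.
6. Output $\sum_a\alpha_a\bar r(a)$, where $\bar r(a)$ is the mean reward of $a$ in step 5.

### 4.2 Regret Analysis of RAPID

**Theorem 1 (Upper bounds).**

*(a) If $n\ge CK_1$, then $1+\mathcal R_1(n)\le CK_1$.*

*(b) If $n\ge CK_2$, then $\mathcal R_2(n)\le C\min\{(K_2/n)^{1/4},\ (\kappa^2/n)^{1/3}\}$.*

*(c) If $B\ge2$, $\epsilon\in(0,1]$ and $n\ge CB/\epsilon^5$, then*
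$$\mathcal R_B(n)\le C\epsilon+2\kappa\Big(\frac{CB}{\epsilon^3n}\Big)^{(B-1)/2}.$$

The main ingredient is the following lemma, which does not use Assumption 1.

**Lemma 1 (Pilot accuracy).** *Let $s\ge\sigma$, let $\nu$ be a $(2,K)$-design for $s$, and let $\epsilon\in(0,1]$. Put $\gamma=\sqrt{K/m}$. For the output $U$ of Pilot$(\nu,m,\epsilon)$, define*
$$\Lambda=\max_a\frac{\sigma^2(a)}{U(a)}\cdot\max_a\frac{U(a)}{s^2(a)}.$$
*Then $\mathbb E\Lambda\le1+C\epsilon+C\gamma/\epsilon$. If $\gamma\le\epsilon/2$, then $\mathbb E\Lambda\le1+C\epsilon$.*

**Proof (Overview) of Theorem 1.** Given the pilot, Commit has MSE at most $\Lambda\rho(s)^2/n'$. Combining Lemma 1 with Proposition 1 gives (b), and iterating the pilot gives (c). The lemma is a moment bound, so no union bound over actions and no extra $\log\kappa$ enters. Part (a) uses Proposition 1 with $q=1$. The proofs are in Appendix B. ∎

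### 4.3 Lower Bounds

**Theorem 2 (One and two stages).** *Let $d\ge3$ and $n\ge1$.*

*(a) $1+\mathcal R_1(n)\ge cK_1$.*

*(b) $\mathcal R_2(n)\ge\min\{1/24,\ c(K_2/n)^{1/3}\}$.*

*(c) If the first of two stages is limited to $\sqrt n$ pulls, the minimax relative regret is at least $\min\{1/24,\ cK_2^{1/2}n^{-1/4}\}$.*

*In each part, the hard action set and target policy do not depend on $n$.*

**Proof (Overview).** We add to the motivating example a safe pair with known variance 2, and take $\beta=1\pm\Delta$. Deciding whether the hidden pair beats the safe pair takes about $K_2/\Delta^2$ pilot pulls, and a constant fraction of these is wasted. A wrong decision wastes about $n\Delta$ pulls. We choose $\Delta$ to balance the two costs. The proof is in Appendix C.1. ∎

**Theorem 3 (Any number of stages).** *For $d\ge17$, $B\ge2$ and $n\ge1$,*
$$1+\mathcal R_B(n)\ge\max\Big\{1,\ \frac{c\,\kappa}{(CBn)^{(B-1)/2}}\Big\}.$$

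**Proof (Overview).** We give the hidden point $B$ digits and show that each stage reveals at most one of them. On an ordinary grid, the cross terms of $|g-h|^2$ leak the fine digits. We suppress this leak by placing consecutive digits in three orthogonal subspaces in rotation. This keeps the dimension independent of $B$. The proof is in Appendix C.2. ∎

**Discussion of Regret:** Fix $d$, $B$ and $\varepsilon\in(0,1/24)$. By Theorems 1 and 2, the budget from which $\mathcal R_2(n)\le\varepsilon$ holds is $\Theta(K_2)$. Thus the $\kappa^2$ in the budget condition of SPEED is necessary for two-stage algorithms exactly when $d\ge7$. In those dimensions,
$$\mathcal R_2(n)=\Theta\big((\kappa^2/n)^{1/3}\big)\qquad\text{for all }n\ge C\kappa^2.$$
For $d\ge17$, Theorems 1(c) and 3 show that the corresponding budget for $B$ stages is $\Theta(\kappa^{2/(B-1)})$. Taking $B=n$ shows that even a fully sequential algorithm needs $n=\Omega(\log\kappa/\log\log\kappa)$ on some action set.

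The instances of Theorem 2 have $\mathcal L_n^*=\Theta(1/n)$. Two-stage regret is therefore $\Omega(n^{-4/3})$, and the regret of SPEED is $\Omega(n^{-5/4})$. Hence the $\widetilde O(n^{-3/2})$ bound in Theorem 1 of Mukherjee et al. (2024) cannot hold with a constant that depends only on the features, $\pi$ and $\kappa$. Their own lower bound is proportional to the smallest eigenvalue of $ww^\top$, so it vanishes for $d\ge2$.

## 5 CONCLUSIONS AND FUTURE DIRECTIONS

We determined the price of the variance ratio for one and two stages in all dimensions, and for every number of stages when $d\ge17$. Several questions remain open. For $3\le d\le6$, the two-stage budget and the exponent of $n$ are each sharp, but our bounds do not determine the joint dependence on $n$ and $\kappa$. The exponent for $B\ge3$ stages is open when $3\le d\le16$. Our upper bounds use Gaussian noise, and we have not optimized their constants in $d$. Finally, our hard action sets have size polynomial in $\kappa$, and smaller ones may be easier.

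## A APPENDIX

### A.1 Related Works and Motivations

The closest works are Mukherjee et al. (2024) and Weltz et al. (2023). Both estimate the variances to a common additive accuracy, which is the source of their $\kappa^2$. That $\widetilde O(\kappa^2)$ pilot samples suffice to learn all variances within a constant factor is due to Weltz et al. (2023).

Zhao (2023) analyzes multi-stage Neyman allocation for two arms through the ratio to the oracle. For a proxy of the MSE, he obtains ratio 2 with one stage and $1+\widetilde O(n^{-1/2})$ with two. Theorem 2 shows that neither guarantee extends to linear features in dimension three. Yamin (2026) also studies pilots for treatment–control experiments. Fontaine et al. (2021) treat sequential A-optimal design with unstructured variances, and Dragazis et al. (2026) treat the evaluation of several policies. Our one-stage ratio is a worst-case form of the standardized maximin criterion of Dette (1997).

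Several of our tools are borrowed:

- Balancing pilot length against a near tie is the usual explore-then-commit argument (see Perchet et al., 2016).
- Revealing one hidden object per round follows lower bounds for parallel optimization (Nemirovski, 1994).
- Relative-error fitting appears in Park and Stefanski (1998), and weighting by replicate variances in Fuller and Rao (1978).
- Lemma 4 extends the bound of Kiefer and Wolfowitz (1960) through the standard trace–rank inequality (see Alon, 2009).

### A.2 Probability Tools

For a random variable, $\|\cdot\|_p$ denotes the $L^p$ norm.

**Lemma 2 (Random weights).** *Let $\psi_i$ be fixed vectors in dimension at most $D$ with $\sum_i\psi_i\psi_i^\top=I$, and let $2\le p\le8$.*

*(a) For positive $\lambda_i$,*
$$\Big\|\Big(\sum_i\lambda_i^{-1}\psi_i\psi_i^\top\Big)^{-1}\Big\|_{\rm op}\le\Big\|\sum_i\lambda_i\psi_i\psi_i^\top\Big\|_{\rm op}.$$
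*If the $\lambda_i$ are identically distributed, the right side has $L^p$ norm at most $D\|\lambda_1\|_p$.*

*(b) For i.i.d. centered $\zeta_i$, the length of $\sum_i\zeta_i\psi_i$ has $L^p$ norm at most $C\|\zeta_1\|_p$.*

*Proof.* For a unit vector $u$, Cauchy–Schwarz gives
$$1\le\sum_i\lambda_i^{-1}(u^\top\psi_i)^2\cdot\sum_i\lambda_i(u^\top\psi_i)^2 .$$
This proves the inequality in (a). Its right side is at most $\sum_i\lambda_i|\psi_i|^2$, and $\sum_i|\psi_i|^2\le D$. In (b), each coordinate has the form $\sum_ic_i\zeta_i$ with $\sum_ic_i^2=1$. The Marcinkiewicz–Zygmund inequality bounds its $L^p$ norm by $C\|\sum_ic_i^2\zeta_i^2\|_{p/2}^{1/2}\le C\|\zeta_1\|_p$. ∎

**Lemma 3 (Information bound).** *Let $w=e_1$. Draw $\Sigma_*$ from a finitely supported prior on admissible matrices. Independently, let $\theta_*=\vartheta e_1$ with $\vartheta\sim N(0,\tau^2)$. Put $\mathcal I=\sum_tx_1(a_t)^2/\sigma^2(a_t)$, where $a_t$ is the $t$-th action pulled. Every algorithm satisfies*
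$$\sup_{\theta_*,\Sigma_*}\frac{\mathbb E(Y_n-v(\pi))^2}{\mathcal L_n^*}\ge\mathbb E\,\frac{n}{\rho(\sigma)^2(\tau^{-2}+\mathcal I)}.$$

*Proof.* Condition on $\Sigma_*$, the private randomness and all rewards. The rule that selects actions does not involve $\vartheta$, so the posterior of $v(\pi)=\vartheta$ is Gaussian with precision $\tau^{-2}+\mathcal I$. The conditional squared error of any estimate is at least the posterior variance. Divide by $\mathcal L_n^*$ and average. ∎

We also use a lattice estimate. If $h$ is uniform on $\{0,\dots,M-1\}^k$ and $g$ is a fixed point of this grid, then for $q\in\{1,2\}$,
$$\mathbb E(1+|g-h|^2)^{-q}\le C_kM^{-k}\sum_{j=1}^Mj^{k-1-2q}.\tag{4}$$
Indeed, $O(j^{k-1})$ lattice points lie at sup-distance $j-1$ from $g$, and each has $1+|g-h|^2\ge j^2/2$.

### A.3 Proof of Proposition 1

For a partition $\mathcal P$ of $\mathcal A$, let $\mathcal P(a)$ be the cell containing $a$ and $|\mathcal P|$ the number of cells.

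**Lemma 4 (Multiscale Kiefer–Wolfowitz bound).** *Let $\mathcal F$ be a linear space of functions on $\mathcal A$ of dimension at most $D$. Let $\mathcal P_j$ be finitely many partitions, with weights $\omega_j>0$. There is a design $\nu$ with at most $1+D^2\sum_j|\mathcal P_j|$ support points such that, for all $a\in\mathcal A$ and $f\in\mathcal F$,*
$$\sum_j\omega_j\sum_{a'\in\mathcal P_j(a)}\nu(a')f(a')^2\ge\frac{f(a)^2}{D}\sum_j\frac{\omega_j}{|\mathcal P_j|}.\tag{5}$$

*Proof.* By homogeneity and compactness of $\triangle(\mathcal A)$, it suffices to satisfy (5) for finitely many pairs $(a_i,f_i)$ with $f_i(a_i)=1$. By von Neumann's minimax theorem, it then suffices to satisfy any given convex combination of these constraints. Let the combination have weights $p_i$, and take $\nu=\sum_ip_i\delta_{a_i}$.

Fix a cell $E$ of $\mathcal P_j$. Consider the matrix $H_{ik}=\sqrt{p_ip_k}\,f_i(a_k)$, indexed by those $i,k$ with $a_i,a_k\in E$. It has rank at most $D$ and trace $\nu(E)$. Since $(\operatorname{tr}H)^2\le\operatorname{rank}(H)\|H\|_F^2$,
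$$\sum_{i:a_i\in E}p_i\sum_{a'\in E}\nu(a')f_i(a')^2=\|H\|_F^2\ge\frac{\nu(E)^2}{D}.$$
Sum over $E$, use $\sum_E\nu(E)^2\ge1/|\mathcal P_j|$, and sum over $j$ with weights $\omega_j$. This proves the combined constraint.

The left side of (5) depends on $\nu$ only through one Gram matrix of size at most $D\times D$ per cell. Carathéodory's theorem therefore gives the support bound. ∎

**Part (a).** Apply Lemma 4 to the quadratic forms, with a single partition that has one cell. This gives $\max_af(x(a))^2\le D\sum_a\nu(a)f(x(a))^2$. Inserting the weights $\sigma^{-4}$ costs at most a factor $\bar\kappa^2$.

**Part (b).** The conclusion is unchanged by a linear change of coordinates and by scaling $w$. It is also unchanged when $x(a)$, $\sigma(a)$ and $s(a)$ are multiplied by a common positive factor that depends on $a$.

**Step 1 (Coordinates).** By John's theorem, we may assume that $\operatorname{conv}\{\pm x(a)\}$ lies in the unit ball and contains the ball of radius $d^{-1/2}$. Every seminorm $N$ then satisfies
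$$N(y)\le\sqrt d\,|y|\max_aN(x(a)).\tag{6}$$
In particular, $\|y\|_{\Sigma_*}\le\sqrt{d\kappa}\,|y|$.

Rotate the coordinates and scale $w$ so that $w=e_1$. Divide each feature by the length of its component orthogonal to $e_1$, which lies in $(0,1]$. The new features are
$$y(a)=t(a)e_1+u(a),\qquad u(a)\perp e_1,\quad|u(a)|=1 .$$
From now on $\sigma$, $s$ and $\rho$ refer to these features. Note that $\sigma(a)=\|y(a)\|_{\Sigma_*}\ge1$.

**Step 2 (Partitions).** For each $j\ge0$, split the unit sphere of $e_1^\perp$ into at most $C2^{j(d-2)}$ pieces of diameter at most $2^{-j}$. Group the actions by the piece that contains $u(a)$. Within each group, cut the interval spanned by the values $t(a)$ into $\lceil1/\epsilon\rceil$ equal parts. The resulting partition $\mathcal P_j$ does not depend on $\Sigma_*$, and $|\mathcal P_j|\le C2^{j(d-2)}/\epsilon$.

**Step 3 (The action set is thin along $w$).** Fix $\Sigma_*$. The map $\lambda\mapsto\rho(\sigma+\lambda)$ is continuous and unbounded on $[0,\infty)$. Choose $\lambda>0$ so that $s=\sigma+\lambda$ has $\rho(s)=(1+\epsilon)\rho(\sigma)$.

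Let $z$ attain the maximum in (1) for $s$, and put $L=\|e_1\|_{\Sigma_*}$. The triangle inequality gives $\rho(\sigma)\ge L$, so $z_1\ge(1+\epsilon)L$. Also $|z^\top x(a)|\le\sqrt\kappa+\lambda$ for every $a$, so (6) gives $|z|\le\sqrt d(\sqrt\kappa+\lambda)$.

For two actions $a,a'$, write $\Delta=|t(a')-t(a)|$ and $\delta=|u(a')-u(a)|\le2$. Then
$$s(a')\le s(a)+L\Delta+\sqrt{d\kappa}\,\delta.\tag{7}$$
Applying $z$ to $y(a')-y(a)$ gives
$$(1+\epsilon)L\Delta\le s(a)+s(a')+\sqrt d(\sqrt\kappa+\lambda)\delta.$$
Substitute (7) and use $\lambda\delta\le2s(a)$ to obtain
$$\epsilon L\Delta\le4\sqrt d\,\big(s(a)+\sqrt\kappa\,\delta\big).\tag{8}$$

By (8), the values of $t$ in the scale-$j$ group of $a$ span an interval of length at most $8\sqrt d(s(a)+\sqrt\kappa2^{-j})/(\epsilon L)$. Hence every $a'\in\mathcal P_j(a)$ has $L\Delta\le8\sqrt d(s(a)+\sqrt\kappa2^{-j})$. With (7) and $s(a)\ge1$, this yields
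$$s(a')\le18\sqrt{d\kappa}\;2^{-j}s(a)\qquad\text{whenever }a'\in\mathcal P_j(a)\text{ and }2^j\le\sqrt\kappa.\tag{9}$$

**Step 4 (Combining scales).** Let $J=\lfloor\log_2\sqrt\kappa\rfloor$, and set
$$\mathcal J=\begin{cases}\{J\},&d<2q+2,\\ \{0,\dots,\lfloor J/2\rfloor\},&d=2q+2,\\ \{0\},&d>2q+2.\end{cases}$$
In all three cases,
$$\sum_{j\in\mathcal J}|\mathcal P_j|\le\frac{CK_q}{\epsilon},\qquad\sum_{j\in\mathcal J}\frac{4^{qj}}{|\mathcal P_j|}\ge c\epsilon\sum_{j\in\mathcal J}2^{j(2q+2-d)}\ge\frac{c\epsilon\kappa^q}{K_q}.$$
Let $\nu$ be given by Lemma 4 for these partitions, the weights $\omega_j=4^{qj}$, and the homogeneous polynomials of degree $q$ evaluated at $y(a)$. It has the required support size and does not depend on $\Sigma_*$.

Bounding a geometric sum by a multiple of its largest term, (9) gives
$$\sum_{j\in\mathcal J}4^{qj}\,\mathbf 1\{a'\in\mathcal P_j(a)\}\le C\kappa^q\Big(\frac{s(a)}{s(a')}\Big)^{2q}.$$
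Inserting the last two displays into (5) proves (3) with $K=CK_q/\epsilon$. ∎

## B Bandit Regret Proofs

### B.1 Proof of Lemma 1

Write $\phi_i=\phi(a_i)$ and $S_i=\sigma^2(a_i)\xi_i$. The $\xi_i$ are i.i.d. with law $\chi^2_{40}/40$, so
$$\mathbb E\xi^2=1.05,\qquad\mathbb E\xi^{-2}=\tfrac{10}9\,\mathbb E\xi^{-1},\qquad\mathbb E\xi^{-16}<\infty.$$
By (3), a quadratic form that vanishes on the support of $\nu$ vanishes on every action. Hence the $\phi_i$ span $\mathcal V$, and $G$ is invertible.

**Step 1 (Gram matrix).** For $r\in\{\sigma,s\}$, define
$$F_r=\sum_i\frac{\phi_i\phi_i^\top}{r(a_i)^4},\qquad\psi_i^r=\frac{F_r^{-1/2}\phi_i}{r(a_i)^2},\qquad Q_r^2=\Big\|\sum_i\xi_i^2\,\psi_i^r(\psi_i^r)^\top\Big\|_{\rm op}.$$
Since $r\ge\sigma$, Lemma 2(a) gives $G\succeq F_r/Q_r^2$ and $\|Q_r\|_8\le C$. Condition (3) gives $\|\phi(a)\|_{F_s^{-1}}\le\gamma s^2(a)$. Therefore
$$|\psi_i^s|\le\gamma,\qquad\|\phi(a)\|_{G^{-1}}\le\gamma Q_s\,s^2(a).\tag{10}$$

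**Step 2 (Estimation error).** Replace $\Sigma_*$ by its projection on $\mathcal V$, which changes no variance. Then
$$G(\widehat\Sigma-\Sigma_*)=\sum_i\frac{\zeta_i\phi_i}{\sigma^2(a_i)},\qquad\zeta_i=\tfrac{10}9\xi_i^{-1}-\xi_i^{-2}.$$
The $\zeta_i$ are i.i.d., centered and in $L^8$. Thus $Z=\|\widehat\Sigma-\Sigma_*\|_G$ satisfies $Z\le Q_\sigma|\sum_i\zeta_i\psi_i^\sigma|$. Lemma 2(b) and Hölder's inequality give $\|Z\|_4\le C$. For every action,
$$|\langle\widehat\Sigma,\phi(a)\rangle-\sigma^2(a)|\le Z\|\phi(a)\|_{G^{-1}}.$$

**Step 3 (The two ratios).** The definition of $U$ and (10) now give
$$\frac{\sigma^2(a)}{U(a)}\le1+\epsilon Z,\qquad\frac{U(a)}{s^2(a)}\le1+\gamma ZQ_s+\Big(\frac{\gamma Q_s}{\epsilon}-1\Big)_+.$$
By Cauchy–Schwarz,
$$\mathbb E\Lambda\le(1+C\epsilon)\big(1+C\gamma+\|(\gamma Q_s/\epsilon-1)_+\|_2\big),$$
which proves the first claim. If $\gamma\le\epsilon/2$, then
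$$(\gamma Q_s/\epsilon-1)_+\le(Q_s^2-1.05)_+\le\Big\|\sum_i(\xi_i^2-1.05)\,\psi_i^s(\psi_i^s)^\top\Big\|_F.$$
The right side has second moment $\operatorname{Var}(\xi^2)\sum_i|\psi_i^s|^4\le C\gamma^2$. This proves the second claim. ∎

### B.2 Proof of Theorem 1

If some feature is parallel to $w$, pulling only that action gives MSE $\|w\|_{\Sigma_*}^2/n\le\mathcal L_n^*$. We therefore assume that there is no such feature.

Commit uses at most $n'+d$ pulls. Given $U$, its output is unbiased and has variance
$$\sum_{a:\alpha_a\ne0}\frac{\alpha_a^2\sigma^2(a)}{T_a}\le\max_a\frac{\sigma^2(a)}{U(a)}\cdot\frac{\rho(\sqrt U)^2}{n'}\le\frac{\Lambda\,\rho(s)^2}{n'}.\tag{11}$$

**Part (a).** Take $\nu$ from Proposition 1(b) with $q=\epsilon=1$. Run $\lceil m\nu(a)\rceil$ blocks of each action, where $m=n/82$. This fits within the budget when $n\ge CK_1$. Regress the block means on the features with weights $1/S_i$, and output $w^\top\widehat\theta$.

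Let $F=\sum_ix(a_i)x(a_i)^\top/\sigma^2(a_i)$ and $\psi_i=F^{-1/2}x(a_i)/\sigma(a_i)$. The error equals
$$w^\top F^{-1/2}\Big(\sum_i\xi_i^{-1}\psi_i\psi_i^\top\Big)^{-1}\sum_i\xi_i^{-1}\eta_i\psi_i,$$
where the $\eta_i\sim N(0,1/41)$ are i.i.d. and independent of the $\xi_i$. Lemma 2 with $p=4$ and Cauchy–Schwarz bound the MSE by $Cw^\top F^{-1}w$. For every $z$, (1), (3) and $s\ge\sigma$ give
$$(z^\top w)^2\le\rho(s)^2\max_a\frac{(z^\top x(a))^2}{s^2(a)}\le4\rho(\sigma)^2\,\frac{CK_1}{m}\,z^\top Fz.$$
Hence $w^\top F^{-1}w\le CK_1\mathcal L_n^*$.

**Part (b).** Use either the design of Proposition 1(a), with $s=\sigma$ and $K=D\kappa^2$, or that of Proposition 1(b), with $q=2$ and $K=CK_2/\epsilon$. Run Pilot with $m=4K/\epsilon^2$, so that $\gamma=\epsilon/2$.

The pilot and the rounding in Commit together cost at most $C_1K/\epsilon^2$ pulls. If $n\ge2C_1K/\epsilon^3$, we can take $n'=(1-\epsilon/2)n$. Lemma 1 and (11) then bound the relative regret by $C\epsilon$.

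The two designs allow $\epsilon=C(\kappa^2/n)^{1/3}$ and $\epsilon=C(K_2/n)^{1/4}$ respectively, provided that $\epsilon\le1$. The second choice is available for all $n\ge CK_2$. When the first exceeds 1, the bound it asserts follows from the second.

**Part (c).** Set $U_0\equiv1$. In each stage $\ell<B$, divide the feature and rewards of action $a$ by $\sqrt{U_{\ell-1}(a)}$. Run Pilot on the rescaled problem with the design of Proposition 1(a), and multiply its output by $U_{\ell-1}$ to obtain $U_\ell$.

Let $\kappa_\ell$ be the ratio of the largest to the smallest value of $\sigma^2/U_\ell$. Given the past, Lemma 1 applies with $s=\sigma$, $\gamma=\kappa_{\ell-1}\sqrt{D/m}$ and $\Lambda=\kappa_\ell$. Hence
$$\mathbb E\kappa_\ell\le1+C\epsilon+\chi\,\mathbb E\kappa_{\ell-1},\qquad\chi=\frac{C}{\epsilon\sqrt m}.$$
Take $m=c\epsilon n/B$. For $n\ge CB/\epsilon^5$, we have $m\ge1$ and $\chi\le\epsilon/2$, and the pilots leave room for $n'=(1-\epsilon/2)n$. The recursion gives $\mathbb E\kappa_{B-1}\le1+C\epsilon+\chi^{B-1}\kappa$. Running Commit$(U_{B-1},n')$ in the last stage and applying (11) proves the claim. ∎

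## C Regret Lower Bounds

We may assume that the algorithm makes exactly $n$ pulls, since it can ignore extra pulls in its last stage.

### C.1 Proof of Theorem 2

**Step 1 (Environment).** Let $M=\lfloor\sqrt{\kappa/d}\rfloor\ge3$ and $\mathcal G=\{0,\dots,M-1\}^{d-2}$. The *grid actions* are $(1,1,g)$ and $(1,-1,-g)$ for $g\in\mathcal G$. In parts (b) and (c), we add two *safe actions* $(1,0,\pm e)$, where $e\in\mathbb R^{d-2}$ is a fixed unit vector. The target policy is uniform, so $w=e_1$.

Define $\Sigma_*\succ0$ by (2), with $h$ uniform on $\mathcal G$ and $\beta\in[1/2,3/2]$. Grid actions have variance $1+\beta+|g-h|^2$, and safe actions have variance 2. Assumption 1 holds because these values lie in $[1,dM^2]$.

Every representation of $e_1$ has $\sum_a\alpha_a=1$, and every pair averages to $e_1$. Hence
$$\rho^2:=\rho(\sigma)^2=\min_a\sigma^2(a).$$
By (4), $\mathbb E(1+|g-h|^2)^{-q}\le C/K_q$ for every $g\in\mathcal G$.

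**Step 2 (One stage).** Take $\beta=1$, so that $\rho^2=2$. All actions are chosen independently of $h$, so $\mathbb E\mathcal I\le Cn/K_1$. Part (a) follows from Lemma 3 and Jensen's inequality as $\tau\to\infty$.

**Step 3 (Wasted pulls).** For two stages, fix $\Delta\in(0,1/2]$. Let $\beta=1\pm\Delta$ with a uniform sign independent of $h$. The *waste* of a pull is $1-\rho^2/\sigma^2(a_t)\ge0$, and the total waste is $W=n-\rho^2\mathcal I$. Since $\rho^2=\min\{2,1+\beta\}$:

- a grid pull with $g\ne h$ wastes at least $1/(2+\beta)\ge1/4$;
- if $\beta=1+\Delta$, every grid pull wastes at least $\Delta/3$;
- if $\beta=1-\Delta$, every safe pull wastes $\Delta/2$.

**Step 4 (Long and short pilots).** Condition on $\vartheta$ and on the private randomness. The first stage is then a fixed list. Let $\Gamma$ be its number of grid pulls. Choose $K=cK_2$ so that $\mathbb E(1+|g-h|^2)^{-2}\le1/K$ for all $g$.

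Suppose that $\Gamma>K/(2\Delta^2)$. Each of these pulls misses $h$ with probability at least $2/3$, so
$$\mathbb EW\ge\frac\Gamma6\ge\frac{K}{12\Delta^2}.\tag{12}$$

Suppose instead that $\Gamma\le K/(2\Delta^2)$. Let $P_h^\pm$ be the laws of the first-stage rewards given $h$ and the sign. For $v\ge v'$,
$$\mathrm{KL}\big(N(\mu,v)\,\|\,N(\mu,v')\big)\le\tfrac14(v/v'-1)^2.$$
So a grid pull at $g$ contributes at most $\Delta^2(1+|g-h|^2)^{-2}$ to $\mathrm{KL}(P_h^+\|P_h^-)$, and a safe pull contributes nothing. By the inequalities of Pinsker and Jensen,
$$\mathbb E_h\,\mathrm{TV}(P_h^+,P_h^-)\le\sqrt{\Gamma\Delta^2/(2K)}\le\tfrac12.$$
The total number $T\in[0,n]$ of grid pulls in both stages is a function of the first-stage rewards. Therefore
$$\mathbb EW\ge\frac\Delta6\,\mathbb E_h\big[\mathbb E_h^+T+n-\mathbb E_h^-T\big]\ge\frac{n\Delta}{12}.\tag{13}$$

**Step 5 (Choice of $\Delta$).** For (b), take $\Delta=\min\{1/2,(K/n)^{1/3}\}$. Then (12) and (13) both give $\mathbb EW\ge n\Delta/12$. For (c), take $\Delta=\frac12\min\{1,K^{1/2}n^{-1/4}\}$. Then $\Gamma\le\sqrt n\le K/(2\Delta^2)$, so (13) applies.

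In either part, we remove the conditioning and apply Lemma 3 with Jensen's inequality. The worst-case ratio of MSE to $\mathcal L_n^*$ is at least
$$\frac{n}{2\tau^{-2}+n-n\Delta/12}.$$
Letting $\tau\to\infty$ shows that the relative regret is at least $\Delta/12$. ∎

**Remark.** Mukherjee et al. (2024) bound the variance ratio through the eigenvalues of $\Sigma_*$ and the feature norms. After the coordinate $x_3$ is divided by $M$, our features have norms in $[1,\sqrt d]$ and $\Sigma_*$ has condition number at most $C\kappa$. So Theorem 2 gives the same orders under their definition.

### C.2 Proof of Theorem 3

The bound $1+\mathcal R_B(n)\ge1$ follows from Lemma 3 with the standard basis as features, $w=e_1$ and $\Sigma_*=I$. We prove the other bound.

**Step 1 (Environment).** Choose three disjoint sets of five coordinates in $\mathbb R^{d-2}$, numbered $0,1,2$. Let $\iota_\ell$ embed $\mathbb R^5$ into the set numbered $\ell\bmod3$. For integers $m\ge10$ and $M\ge1$, put
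$$R_\ell=Mm^{B-1-\ell}\quad(0\le\ell<B),\qquad R_B=1.$$
A *digit string* consists of $g_1,\dots,g_{B-1}\in\{0,\dots,m-1\}^5$ and $g_B\in\{0,\dots,M-1\}^5$. It defines the point
$$g=\sum_{\ell=1}^BR_\ell\,\iota_\ell(g_\ell).$$

For each string, take the actions $(1,1,g)$ and $(1,-1,-g)$, and let $\pi$ be uniform on all these actions. Draw a string $h$ uniformly, and set
$$x^\top\Sigma_*x=\tfrac12(x_1^2+x_2^2)+|x_3-x_2h|^2.$$
Pair $g$ has variance $\sigma^2=1+|g-h|^2$. To make the features span $\mathbb R^d$, add the actions $(0,0,e_i)$. Under the prior of Lemma 3, their rewards are $N(0,1)$ and they contribute nothing to $\mathcal I$. As before, $w=e_1$, and now $\rho(\sigma)=1$.

**Step 2 (Geometry of the digits).** Write $\delta_\ell=g_\ell-h_\ell$ and $y_\ell=\sum_{j\le\ell}R_j\iota_j(\delta_j)$. Since $R_j|\delta_j|\le\sqrt5R_{j-1}$ and $m\ge10$,
$$\sum_{j>\ell}R_j|\delta_j|\le3R_\ell.\tag{14}$$
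In particular, Assumption 1 holds if $10R_0^2\le\kappa$.

Suppose that $\delta_\ell\ne0$, and let $i\le\ell$ be the first index with $\delta_i\neq0$. By (14), the terms with index at least $i+3$ have total length at most $3R_i/m^2$. Projecting $y_\ell$ on the range of $\iota_i$ therefore gives $|y_\ell|\ge R_i|\delta_i|/2$. If $i<\ell$, we also have $R_i\ge R_{\ell-1}\ge R_\ell|\delta_\ell|/\sqrt5$. So whether $i=\ell$ or $i<\ell$,
$$|y_\ell|\ge R_i/2\qquad\text{and}\qquad|y_\ell|\ge R_\ell|\delta_\ell|/5.\tag{15}$$

Now let $\ell<B$, and put $e=g-h-y_\ell$. By (14) and (15), $|e|\le15|y_\ell|/|\delta_\ell|$. The terms of $e$ with index at most $i+2$ are orthogonal to $y_\ell$, because three consecutive indices use disjoint coordinates. Using $|\delta_\ell|^2\le5m^2$, we get
$$|\langle y_\ell,e\rangle|\le\frac{3R_i|y_\ell|}{m^2}\le\frac{6|y_\ell|^2}{m^2}\le\frac{30|y_\ell|^2}{|\delta_\ell|^2}.$$
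Define the truncated variance $\tilde\sigma_\ell^2=1+|y_\ell|^2$, which depends on $h$ only through $h_1,\dots,h_\ell$. Expanding $|y_\ell+e|^2$ shows that
$$\big|\sigma^2/\tilde\sigma_\ell^2-1\big|\le285/|\delta_\ell|^2.$$

Let $H^2$ denote one minus the Hellinger affinity. For two Gaussians with a common mean and variances $\sigma^2$ and $\tilde\sigma_\ell^2$,
$$H^2=1-\sqrt{\frac{2\sigma\tilde\sigma_\ell}{\sigma^2+\tilde\sigma_\ell^2}}\le\min\Big\{1,\Big(\frac{\sigma^2}{\tilde\sigma_\ell^2}-1\Big)^2\Big\}\le\frac{C}{(1+|\delta_\ell|^2)^2}.\tag{16}$$
The final bound holds trivially when $\delta_\ell=0$.

**Step 3 (One digit per stage).** Let $P$ be the joint law of $\vartheta$, $h$, the private randomness and the rewards of stages $1,\dots,B-1$. These variables determine all $n$ actions, and hence $\mathcal I$. Define $\tilde P$ in the same way, except that pulls of the pairs in stage $\ell$ have variance $\tilde\sigma_\ell^2$. Under $\tilde P$, the actions of stages $1,\dots,\ell$ are independent of $h_\ell$, for every $\ell\le B$.

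Pass from $P$ to $\tilde P$ by replacing one stage at a time, starting with the first. Let $H_t^2$ be the quantity (16) for pull $t$. Since $\mathrm{TV}\le\sqrt{2H^2}$ and $H^2$ is subadditive over product measures,
$$\mathrm{TV}(P,\tilde P)\le\sum_{\ell<B}\tilde{\mathbb E}\Big(2\sum_{t\in\text{stage }\ell}H_t^2\Big)^{1/2}.$$
By (16) and (4) with $k=5$ and $q=2$, averaging over $h_\ell$ bounds the contribution of each pull to the inner sum by $Cm^{-4}$. Let $n_\ell$ be the length of stage $\ell$. Jensen's inequality and Cauchy–Schwarz give
$$\mathrm{TV}(P,\tilde P)\le\sum_{\ell<B}\sqrt{C\,\tilde{\mathbb E}n_\ell/m^4}\le\sqrt{CBn/m^4}.$$
Choose $m=\lceil(C_0Bn)^{1/4}\rceil$, with $C_0$ large enough that $m\ge10$ and this distance is at most $1/4$.

**Step 4 (The last digit stays hidden).** By (15) with $\ell=B$, the true variance satisfies $\sigma^2\ge1+|\delta_B|^2/25$. Under $\tilde P$, all actions are independent of $h_B$. So (4) with $k=5$ and $q=1$ gives $\tilde{\mathbb E}\mathcal I\le C_2n/M^2$. Markov's inequality and Step 3 yield
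$$P\big(\mathcal I\le4C_2n/M^2\big)\ge\tfrac12.$$
By Lemma 3 with $\tau\to\infty$, we conclude that $1+\mathcal R_B(n)\ge M^2/(8C_2)$.

Finally, take $M=\lfloor\sqrt{\kappa/10}\,m^{-(B-1)}\rfloor$. If $M\ge1$, then $10R_0^2\le\kappa$, and
$$1+\mathcal R_B(n)\ge\frac{c\,\kappa}{m^{2(B-1)}}\ge\frac{c\,\kappa}{(CBn)^{(B-1)/2}}.$$
If $M=0$, then $\kappa/m^{2(B-1)}<10$, and the same bound follows from $1+\mathcal R_B(n)\ge1$. ∎
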